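\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teor}{Theorem}
\newtheorem{utv}{Proposition}
\newtheorem{lem}{Lemma}

\title{The Branch-and-Bound method with branching on the fractional variable
takes $\Theta(2^n)$ steps for the knapsack problem in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the classical Branch-and-Bound method for the boolean knapsack problem, which solves
the linear relaxation of a subproblem and branches on its fractional variable. The hard
instances previously known for this method require about $2^n/\sqrt n$ steps. We prove that
the maximum number of steps is $(\gamma+o(1))2^n$ for a constant $0.01<\gamma<1.09$. So in the
worst case the method gains only a constant factor over complete enumeration. Moreover,
$2^n/100$ steps are needed for some instances which are solved in polynomially many steps by
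branching on the heaviest item. If the ratio of the largest weight to the smallest is at
most~$K$, the maximum number of steps has order $2^n\min\{1,K/\sqrt n\}$, uniformly in $n$
and~$K$. No rule for choosing the branching variable has a worst case of larger order.
\end{abstract}

\section{Introduction}

The purpose of the Branch-and-Bound method is to avoid complete enumeration, so it is natural
to ask how much of the enumeration it is guaranteed to avoid. We measure the complexity of the
method by the number of steps, that is, of subproblems which it processes.

We consider this question for the {\em boolean knapsack problem}
\begin{equation}
\label{eq:knap}
\begin{array}{l}
\mbox{maximize } f(\tilde x) = \sum_{i \in N} p_i x_i,\\
\mbox{subject to } g(\tilde x) = \sum_{i \in N} w_i x_i \leq C,\\
x_i \in \{0,1\},\ i \in N=\{1,\dots,n\}.
\end{array}
\end{equation}
The prices $p_i$, the weights $w_i$ and the capacity $C$ are positive integers, and
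$p_1/w_1\ge\dots\ge p_n/w_n$. The case $p_i=w_i$ is the {\em subset sum problem}. The linear
relaxation of~(\ref{eq:knap}) is solved by packing the items in the order of their indices,
which leaves at most one variable fractional (Dantzig~\cite{Dantzig}). Greenberg and
Hegerich~\cite{Greenberg} proposed to branch on this variable. We call the resulting method
the {\em fractional} algorithm. When the ratios $p_i/w_i$ are distinct, all rules which choose
among fractional variables, including strong branching, reduce to it.

Exponential lower bounds for the Branch-and-Bound method go back to Jeroslow~\cite{Jeroslow}.
Finkelshtein~\cite{Finkel} gave a knapsack problem with equal weights which needs
$$
\Phi(n)=2\binom{n+1}{\lfloor n/2\rfloor+1}-1=\Theta(2^n/\sqrt n)
$$
steps for every choice of branching variables. For the {\em majoritarian} algorithm, which
branches on the heaviest free item, this is the worst case (Grishukhin~\cite{Grish}).
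Kolpakov and Posypkin refined this upper bound for the subset sum problem by studying two
antichains formed by the leaves of the tree~\cite{KP15}. They also showed that the
majoritarian choice of variables is optimal for that problem~\cite{KP17}, and they obtained
upper bounds for an arbitrary choice~\cite{KP10}.

The fractional algorithm is less well understood. In~\cite{KP08} the same authors constructed
problems for which its complexity is asymptotically $1.5\,\Phi(n)$. This is the best lower
bound known to us. It leaves a gap of order $\sqrt n$ to the size $2^{n+1}-1$ of the complete
enumeration tree. In particular, it leaves open whether the algorithm always visits a
vanishing fraction of that tree.

A related question is how much can be lost on a single instance by branching only on
fractional variables. Dey, Dubey, Molinaro and Shah~\cite[Corollary~1]{Dey} found a boolean
program with $n$ variables for which such branching needs at least $2^{n/2+1}-1$ nodes,
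although a tree of linear size exists. Their program is an extended formulation of the
cross-polytope, which has exponentially many facets. Other exponential gaps between branching
rules, also for programs with many constraints, appear in Cheng and Basu~\cite{Cheng}.

In this paper we close the gap of order $\sqrt n$. For every $n\ge11$ we construct a problem
for which the fractional algorithm needs at least $2^n/100$ steps, while the majoritarian
algorithm needs $n^{O(1)}$ steps (Theorem~\ref{t:main}). The lower bound holds for every order
of processing the subproblems, even if an optimal solution is known from the start. We deduce
that the maximum complexity is asymptotically $\gamma2^n$ for a positive constant~$\gamma$
(Theorem~\ref{t:limit}). We then find the order of the maximum complexity under any
restriction on the ratio of the weights (Theorems~\ref{t:any} and~\ref{t:ratio}). Integer
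weights of size $O(\sqrt n)$ already suffice to force order $2^n$ steps, but the gap between
the two algorithms in Theorem~\ref{t:main} requires much larger weights
(Theorem~\ref{t:compare}).

The idea of the constructions is as follows. In Finkelshtein's example a random path from the
root is a random walk, and it stops when about $\sqrt n$ variables are still free. We surround
these items by heavier ones. The heavy weights on the left and on the right differ by about
one light weight. This difference steers the fractional variable back to the remaining light
items until all of them are fixed. Some heavy items now remain free, and we treat them in the
same way. With high probability only the outermost group, whose size can be constant, contains
free variables at the end of the path.

\section{Preliminaries}
\label{sec:pre}

A {\em subproblem} is obtained by fixing the values of some variables. The other variables,
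and the corresponding items, are {\em free}. Let $R$ be $C$ minus the total weight of the items
fixed to~$1$, and let $F$ be the total weight of the free items. Following~\cite{KP15}, we say
that the subproblem satisfies the {\em C0-condition} if $R<0$, and the {\em C1-condition} if
$R\ge F$. Its {\em $0$-complement} and {\em $1$-complement} are the tuples obtained by setting
all free variables to $0$ and to~$1$ respectively. Under the C0-condition the subproblem is
infeasible. Under the C1-condition it is solved by its $1$-complement.

A subproblem satisfying neither condition is {\em open}. The {\em critical index} of an open
subproblem is the least free index $c$ such that the free items $i\le c$ have total weight
greater than~$R$. To {\em decompose} a subproblem along a free variable means to form the two
subproblems in which this variable is fixed to $0$ and to~$1$.

These notions depend only on the ordered weights and the capacity. They do not change when an
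integer capacity $C$ is replaced by $C+\frac12$. We therefore work with {\em systems} $(w,C)$,
where $w$ is a sequence of positive integers and $C\in\mathbb Z+\frac12$. A subproblem of a
system is itself a system, formed by the free weights and the capacity~$R$. For $J\subseteq N$
we put $w(J)=\sum_{i\in J}w_i$ and $V(J)=\sum_{i\in J}w_i^2$.

A {\em tree} of a system is obtained by starting with all variables free and decomposing open
subproblems until no leaf is open. A tree with $L$ leaves has $2L-1$ nodes. The {\em path} of a
tuple $\tilde x\in\{0,1\}^n$ consists of the nodes whose fixed values agree with~$\tilde x$.
To count leaves we use their complements, as in~\cite{KP15}.

\begin{utv}
\label{u:leaves}
Consider a tree of a system and a proper subset $U$ of~$N$. Let $X$ be the set of tuples
$\tilde x$ such that the path of $\tilde x$ fixes all variables of~$U$ and
$|g(\tilde x)-C|<\min_{i\notin U}w_i$. Then the tree has at least $|X|$ leaves.
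\end{utv}
{\bf Proof.} Let $\tilde x\in X$, and let $x_i$ be free at the end of its path, so that
$i\notin U$. If this leaf satisfies the C0-condition, then $x_i=1$ would give
$g(\tilde x)>C+w_i$. So $\tilde x$ is the $0$-complement of the leaf. If the leaf satisfies the
C1-condition, then $x_i=0$ would give $g(\tilde x)\le C-w_i$. So $\tilde x$ is its
$1$-complement. In both cases the leaf determines~$\tilde x$.~$\Box$

\medskip
All probabilities below refer to a uniformly random tuple~$\tilde x$. We use two classical
results. First, by Hoeffding~\cite{Hoeffding}, the sum $Y=\sum_{i\in J}w_i(1-2x_i)$ satisfies
$\mathbb E\exp(\tau Y)\le\exp(\tau^2V(J)/2)$ for all real~$\tau$. In particular, the fraction of
ones among $m$ components differs from $1/2$ by more than $\alpha$ with probability at most
$2\exp(-2\alpha^2m)$. Second, by the Berry--Esseen inequality, the distribution function of
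$Y/\sqrt{V(J)}$ differs everywhere from the standard normal one by at most
$\sum_{i\in J}w_i^3/V(J)^{3/2}$ (see~\cite{Shevtsova} for a constant smaller than~$1$).

\section{The Branch-and-Bound algorithms}
\label{sec:bnb}

The {\em greedy solution} of an open subproblem gives the value $1$ to the free variables
before the critical index and $0$ to those after it. The critical variable takes the value
which makes the total weight equal to~$C$. Under the C1-condition the greedy solution is the
$1$-complement. The greedy solution is optimal for the linear relaxation~\cite{Dantzig}, and it
is the only optimum when the ratios $p_i/w_i$ are distinct.

\medskip
{\bf\underline{Fractional (FBnB) algorithm}}

{\bf Step 1.} Put the problem~(\ref{eq:knap}) into a list. Take any feasible solution as the
incumbent.

{\bf Step 2.} Remove any subproblem $P$ from the list.

{\bf Step 3.} Apply the first suitable rule.
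\begin{itemize}
\item If $P$ is infeasible, or its greedy solution is no better than the incumbent,
discard~$P$.
\item If the greedy solution is integral, make it the incumbent.
\item Otherwise decompose $P$ along the critical variable and add both subproblems to the list.
\end{itemize}

{\bf Step 4.} Return to Step~2 unless the list is empty.

\medskip
We denote by $S_F$ the number of subproblems processed. The majoritarian (MBnB) algorithm
of~\cite{KP15} uses only the C0- and C1-conditions. It decomposes every open subproblem along
the heaviest free variable, with ties broken by index. We denote its number of steps by~$S_M$.

The {\em F-tree} of a system is the tree in which every open subproblem is decomposed along
its critical variable. The {\em M-tree} is the tree of the MBnB algorithm. We denote their
numbers of leaves by $L$ and $M$ respectively. For the system $(w,C+\frac12)$ of the
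problem~(\ref{eq:knap}) we have
\begin{equation}
\label{eq:SL}
S_F\le 2L-1,\qquad S_M=2M-1 .
\end{equation}
The parity argument of~\cite{Jeroslow,Finkel} shows that the first bound can be attained.

\begin{utv}
\label{u:real}
Let $(w,C)$ be a system with $C>0$. Consider the knapsack problem with weights $2w_i$, capacity
$C'=2C$, and prices either
$$
\mbox{\rm (a)}\ \ p_i=2w_i,\qquad\mbox{or}\qquad
\mbox{\rm (b)}\ \ p_i=2w_i(Q+n-i),\mbox{ where }Q=nC' .
$$
Then every run of the FBnB algorithm processes the whole F-tree of $(w,C)$.
\end{utv}
{\bf Proof.} Since $C'$ is odd, every feasible solution has weight at most $C'-1$. Its value is
at most $C'-1$ in case~(a) and at most $(Q+n)(C'-1)=QC'-n$ in case~(b). The greedy solution of
an open subproblem has weight $C'$, so it is not integral. Its value is $C'$ in case~(a) and at
least $QC'$ in case~(b). Hence every open subproblem is decomposed.~$\Box$

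\medskip
Case~(a) is a subset sum problem, and we state our lower bounds for this case. They also hold
in case~(b), where every feasible relaxation has a unique optimum. So they do not rely on the
way ties are broken in the relaxation.

\begin{utv}
\label{u:restr}
{\rm (a)} Fixing a variable of a system does not increase~$M$.

{\rm (b)} If $L>1$, then one variable can be fixed so that the F-tree of the resulting system
has at least $L/2$ leaves.
\end{utv}
{\bf Proof.} (a) An open subproblem stays open when a fixed variable is made free. So the
internal nodes of the M-tree are exactly the open assignments to initial parts of the list of
variables sorted by decreasing weight. Take such an assignment for the system with $x_i$ fixed.
Add the value of $x_i$ to it if $x_i$ precedes one of the assigned variables in the list. We
obtain an internal node of the original M-tree, and this map is injective.

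(b) The two subtrees of the root are the F-trees of the systems obtained by fixing the critical
variable.~$\Box$

\section{Paths in the F-tree}
\label{sec:paths}

In this section we construct two families of systems in which a random path of the F-tree fixes
almost all variables. They are used in Section~\ref{sec:compl} to prove the lower bounds.

\subsection{Margins of a segment}

A {\em segment} $J$ is a nonempty set of consecutive indices. For a subproblem of a system, let
$F_-$ be the total weight of the free items before~$J$, and let $D$ be the total weight of the
free items in~$J$. The {\em margins} of $J$ are
$$
z=R-F_-,\qquad y=D-z .
$$
Both belong to $\mathbb Z+\frac12$. Lay the free items end to end on the real line, starting
at~$0$, as intervals whose lengths are their weights. The subproblem is open exactly when the
point $R$ lies inside one of these intervals, and this interval is the critical item. The free
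items of $J$ occupy $(F_-,F_-+D)$. This proves the first part of the next statement. The second
part follows directly from the definition of the margins.

\begin{utv}
\label{u:margins}
{\rm (a)} A subproblem is open with critical index in $J$ if and only if $z>0$ and $y>0$. If
$z<0$ and the last free item before $J$ has weight greater than $-z$, then the subproblem is
open and this item is critical. If $y<0$ and the first free item after $J$ has weight greater
than $-y$, then the subproblem is open and this item is critical.

{\rm (b)} Fixing a free variable $x_i$ adds the following vector to $(z,y)$:
$$
\begin{array}{c|ccc}
 & i\mbox{ before }J & i\in J & i\mbox{ after }J\\ \hline
x_i=0 & (w_i,-w_i) & (0,-w_i) & (0,0)\\
x_i=1 & (0,0) & (-w_i,0) & (-w_i,w_i)
\end{array}
$$
\end{utv}

The {\em exit} of $\tilde x$ from $J$ is the first node on the path of $\tilde x$ in the F-tree
which is not decomposed along a variable of~$J$. It may be a leaf. Let $e(J)$ be the value of
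$|z-y|$ at the exit, and let $e_0(J)$ be its value at the root. At the exit one margin is
negative and $z+y=D\ge0$. Hence at this node
\begin{equation}
\label{eq:exit}
e(J)=|z|+|y|\ge D .
\end{equation}

\begin{lem}
\label{l:exit}
For every segment $J$ and every $s>0$,
$$
\Pr\{e(J)\ge e_0(J)+s\}\le2\exp\Bigl(-\frac{s^2}{2V(J)}\Bigr),\qquad
\mathbb E\,e(J)\le e_0(J)+\sqrt{V(J)} .
$$
\end{lem}
{\bf Proof.} Let $I\subseteq J$ be the set of indices fixed at the exit. By
Proposition~\ref{u:margins}, the difference $z-y$ changes between the root and the exit by
$\Delta=\sum_{i\in I}w_i(1-2x_i)$. Given the exit node, the free components of $\tilde x$ are
uniformly distributed. So $\Delta$ is the conditional expectation of
$Y=\sum_{i\in J}w_i(1-2x_i)$ given this node. Jensen's inequality yields
$\mathbb E\Delta^2\le V(J)$ and $\mathbb E\exp(\tau\Delta)\le\exp(\tau^2V(J)/2)$. The former
gives the bound on the mean. The latter, with $\tau=\pm s/V(J)$ and Markov's inequality, gives
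the tail bound.~$\Box$

\medskip
In both constructions the items are arranged in consecutive blocks
$$
\Lambda_r,\dots,\Lambda_1,\ J_0,\ \Pi_1,\dots,\Pi_r .
$$
The block $J_0$, which may be empty, is {\em level}~$0$. For $j\ge1$, {\em level} $j$ is
$\Lambda_j\cup\Pi_j$. Let $J_j$ be the union of the levels $0,\dots,j$, and let
$J_{-1}=\emptyset$. We say that $\tilde x$ {\em clears} $J_{j-1}$ if all variables of $J_{j-1}$
are fixed at the exit of $\tilde x$ from~$J_j$. Every tuple clears the empty set.

Fix $\tilde x$ and $j$, and let $z,y$ be the margins of $J_{j-1}$.
Proposition~\ref{u:margins} describes three ways in which the path of $\tilde x$ can continue
from a node.
\begin{itemize}
\item {\em Inner move.} If $z,y>0$, the path fixes one variable of $J_{j-1}$. One margin
decreases by its weight, and the other is unchanged.
\item {\em Left move.} Suppose that $z<0$, all weights in $\Lambda_j$ exceed $-z$, and $x_i=0$
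for some free $i\in\Lambda_j$. The path fixes the free variables of $\Lambda_j$ from right to
left, up to and including the first such~$i$. This uses one zero of $\Lambda_j$ and adds
$(w_i,-w_i)$ to $(z,y)$.
\item {\em Right move.} Suppose that $y<0$, all weights in $\Pi_j$ exceed $-y$, and $x_i=1$ for
some free $i\in\Pi_j$. The path fixes the free variables of $\Pi_j$ from left to right, up to
and including the first such~$i$. This uses a single one of $\Pi_j$ and adds $(-w_i,w_i)$ to
$(z,y)$.
\end{itemize}
At the exit from $J_{j-1}$ all variables of level $j$ are free. If a sequence of these moves
leads from that exit to a node with $D=0$, then $\tilde x$ clears $J_{j-1}$.

\subsection{Systems with rapidly growing weights}
\label{sec:large}

Let $u_1\ge\dots\ge u_r\ge1$ be integers. Put $B=1000u_1$ and $a_j=B^{2j+1}$ for $j\ge0$. For
$j\ge1$ put
$$
\eta_j=a_{j-1}/B,\qquad \delta_j=0.9\,a_{j-1}-\eta_j,\qquad \delta'_j=0.9\,a_{j-1}+\eta_j .
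$$
The system ${\cal A}(u_1,\dots,u_r)$ has $J_0=\emptyset$ and the following blocks.
\begin{itemize}
\item $\Lambda_j$ consists of $20u_j$ items of weight $a_j$.
\item $\Pi_j$ consists of $5u_j$ items of weight $a_j+\delta_j$ (its {\em first part}),
followed by $15u_j$ items of weight $a_j-\delta'_j$ (its {\em second part}).
\end{itemize}
The capacity is $C=\frac12+\sum_jw(\Lambda_j)$.

We have $0.89a_{j-1}\le\delta_j<\delta'_j\le0.91a_{j-1}$. So each weight of level $j$ differs
from $a_j$ by at most $a_{j-1}=a_j/B^2$. At the root the margins of $J_j$ satisfy
$z-y=1+\sum_{l\le j}(w(\Lambda_l)-w(\Pi_l))$, and the $l$-th term has absolute value at most
$20u_1a_{l-1}$. Summing over the levels, we obtain for $j\ge1$
\begin{equation}
\label{eq:est}
w(J_j)\le41u_ja_j,\qquad V(J_j)\le41u_ja_j^2,\qquad e_0(J_j)\le a_j/100 .
\end{equation}

For $2\le j\le r$ call $\tilde x$ {\em good at level $j$} if $e(J_{j-1})\le2u_j\delta_j$ and
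the fraction of ones lies in $[0.4,0.6]$ in $\Lambda_j$ and in each of the two parts
of~$\Pi_j$.

\begin{lem}
\label{l:clear1}
If $\tilde x$ clears $J_{j-2}$ and is good at level~$j$, then $\tilde x$ clears $J_{j-1}$.
\end{lem}
{\bf Proof.} We omit the index $j$ in $u_j,a_j,\delta_j,\delta'_j$. The block $\Lambda_j$
contains at least $8u$ zeros. The first part of $\Pi_j$ contains between $2u$ and $3u$ ones, and
the second part contains at least $6u$ ones. All weights of level $j$ exceed $5u\delta$.

Follow the path from the exit from $J_{j-1}$. By~(\ref{eq:exit}), at the start
$|z|,|y|\le2u\delta$. The free items of $J_{j-1}$ belong to level $j-1$, so each of them is
heavier than~$\delta'$. Hence, as long as $D>0$,
\begin{equation}
\label{eq:D}
z+y=D>\delta'>\delta .
\end{equation}
We show that the path continues by moves while $D>0$. This suffices, because every move fixes a
variable.

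{\em Case 1: $y<0$ at the exit.} A {\em round} is a right move using a one of the first part,
followed by a left move. We claim that the path consists of inner moves and rounds, and that
$y<\delta$ and $z\le2u\delta$ between them. Suppose that these inequalities hold and $D>0$.
Then $z>0$ by~(\ref{eq:D}). If $y>0$, an inner move follows, and it preserves the inequalities.

If $y<0$, then $z>\delta$ and $-y<z\le2u\delta$. A right move replaces $z$ by
$z-a-\delta\in(-a,0)$. A left move then gives the margins $(z-\delta,y+\delta)$, which again
satisfy the inequalities. It remains to check that the required ones and zeros exist. A round
starts only when $z>\delta$, it decreases $z$ by $\delta$, and inner moves do not increase~$z$.
So fewer than $2u$ rounds are started. The first part has enough ones for them, and $\Lambda_j$
has enough zeros.

{\em Case 2: $z<0$ at the exit.} Now a round is a left move followed by a right move. We claim
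that $z<\delta'$ and $y\le5u\delta$ between inner moves and rounds. Suppose that these
inequalities hold and $D>0$. Then $y>0$ by~(\ref{eq:D}). If $z>0$, an inner move follows, and
it preserves the inequalities.

If $z<0$, then $y>\delta'$ and $-z<y\le5u\delta$. A left move replaces $y$ by
$y-a\in(-(a-\delta'),0)$. All weights in $\Pi_j$ are at least $a-\delta'$, so a right move
follows. The new margins are $(z-\delta,y+\delta)$ if it uses a one of the first part, and
$(z+\delta',y-\delta')$ if it uses a one of the second part. In both cases the new $z$ is less
than~$\delta'$. The rounds of the first kind come first, and there are at most $3u$ of them. So
$y$ stays at most $2u\delta+3u\delta$. A round of the second kind starts only when $y>\delta'$,
and it decreases $y$ by $\delta'>\delta$. So fewer than $5u$ such rounds are started, and fewer
than $8u$ rounds in all. The required ones and zeros again exist.~$\Box$

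\begin{lem}
\label{l:hard}
Let $u_j=400+\lceil100\ln(r-j+1)\rceil$, and let $n$ be the number of items of
${\cal A}(u_1,\dots,u_r)$. Then $L\ge2^n/190$.
\end{lem}
{\bf Proof.} Let $2\le j\le r$. Then $u_{j-1}\le u_j+71\le1.2u_j$. By~(\ref{eq:est}),
$$
2u_j\delta_j-e_0(J_{j-1})\ge1.77u_ja_{j-1},\qquad 2V(J_{j-1})\le98.4u_ja_{j-1}^2 .
$$
By Lemma~\ref{l:exit}, the condition on $e(J_{j-1})$ fails with probability at most
$2\exp(-u_j/32)$. By Hoeffding's inequality, the conditions on the fractions of ones fail with
probability at most $6\exp(-u_j/10)$. So the probability that $\tilde x$ is not good at some
level is at most
$$
8\exp(-12.5)\sum_{i\ge1}i^{-3}<10^{-4}.
$$
If $\tilde x$ is good at all levels $2,\dots,r$, then by Lemma~\ref{l:clear1} and induction its
path fixes all variables of $J_{r-1}$.

Level $r$ has $2k$ items, where $k=8000$. Exactly $k$ of the corresponding components are ones
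with probability $\binom{2k}k4^{-k}\ge1/(2\sqrt k)>1/179$. In that case
$$
|g(\tilde x)-C|\le20u_ra_{r-1}+w(J_{r-1})+\tfrac12\le62u_1a_{r-1},
$$
which is less than every weight of level~$r$. Proposition~\ref{u:leaves} with $U=J_{r-1}$ gives
$L\ge(1/179-10^{-4})2^n\ge2^n/190$.~$\Box$

\medskip
The terms $\eta_j$ are not needed for this lower bound. Their purpose is to make the M-tree
small.

\begin{lem}
\label{l:easy}
Every system ${\cal A}(u_1,\dots,u_r)$ satisfies $M\le r\,2^{80u_1}$.
\end{lem}
{\bf Proof.} Let $\tilde x^*$ be equal to $1$ on the blocks $\Lambda_j$ and to $0$ on the
blocks $\Pi_j$. Then $C=g(\tilde x^*)+\frac12$. We prove the following claim by downward
induction on $j$, where $3\le j\le r$: if an open subproblem fixes all variables of the levels
$j-1,\dots,r$, then it agrees with $\tilde x^*$ on the levels $j,\dots,r$.

By induction the subproblem agrees with $\tilde x^*$ on the levels above~$j$. Let $Z$ be the sum
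of $w_i(x_i-x_i^*)$ over the levels $j-1$ and~$j$. The $0$-complement of the subproblem is
feasible and the $1$-complement is not, so
$$
|Z|\le w(J_{j-2})\le41u_1a_{j-2}.
$$
Consider $Z$ modulo $\mu=a_{j-1}/10$. The weights in $\Lambda_j$ and $\Lambda_{j-1}$ are
divisible by~$\mu$. The weights in $\Pi_j$ are congruent to $-\eta_j$. The weights in
$\Pi_{j-1}$ are within $a_{j-2}$ of a multiple of~$\mu$. So if $s$ is the number of ones in
$\Pi_j$, then $\mu$ divides $s\eta_j+Z-v$ for some integer $v$ with $|v|\le20u_1a_{j-2}$. We
have
$$
|Z-v|\le61u_1a_{j-2}<Ba_{j-2}=\eta_j,\qquad (s+1)\eta_j\le21u_1\eta_j<\mu .
$$
Hence $s\eta_j+Z-v=0$, and therefore $s=0$. A zero in $\Lambda_j$ would now give
$Z\le-a_j+w(\Pi_{j-1})<-w(J_{j-2})$, which is impossible. The claim is proved.

The MBnB algorithm fixes the levels in the order $r,r-1,\dots,1$. Consider a node which it
decomposes along a variable of level~$l$. By the claim, this node agrees with $\tilde x^*$ on
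all levels above $l+1$. So it is determined by its values on level $l+1$, if that level exists,
and on a proper initial part of level $l$ in the order of decreasing weight. There are fewer
than $2^{40u_1}\cdot2^{40u_1}$ such nodes. Thus the M-tree has fewer than $r\,2^{80u_1}$
internal nodes.~$\Box$

\subsection{Systems with small weights}
\label{sec:small}

Let $n$ be even, let $h=2^r$ with $r\ge1$, and suppose that $\rho=h/\sqrt n$ is at most $1/4$.
Put
$$
\lambda=\Bigl\lfloor\frac1{12\rho^2}\Bigr\rfloor\ge\frac1{24\rho^2},\qquad
T_j=6h\lambda(r-j+1).
$$
In the system ${\cal B}(n,h)$ the items of $\Lambda_j$ have weight $2\cdot2^{j-1}$, the items of
$\Pi_j$ have weight $3\cdot2^{j-1}$, and $w(\Lambda_j)=w(\Pi_j)=T_j$. With $i=r-j+1$, these
blocks have $3\lambda i2^i$ and $2\lambda i2^i$ items. Altogether they contain at most
$10\lambda rh\le5\lambda h^2<n/2$ items. The block $J_0$ consists of items of weight~$1$ and
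brings the number of items to~$n$. Every block has even size. The capacity is
$C=w(N)/2+\frac12$.

At the root the margins of $J_j$ are $w(J_j)/2\pm\frac12$. So they are positive, and
$e_0(J_j)=1$. Moreover,
\begin{equation}
\label{eq:V}
V(N)\le n+\sum_{j=1}^r5\cdot2^{j-1}T_j\le n+60\lambda h^2\le6n .
\end{equation}

For this system and $1\le j\le r$, call $\tilde x$ {\em good at level $j$} if
$e(J_{j-1})\le T_j/24$ and the fraction of ones lies in $[1/4,3/4]$ in each of $\Lambda_j$
and~$\Pi_j$.

\begin{lem}
\label{l:clear2}
If $\tilde x$ clears $J_{j-2}$ and is good at level~$j$, then $\tilde x$ clears $J_{j-1}$.
\end{lem}
{\bf Proof.} Put $\delta=2^{j-1}$. A left move adds $2\delta$ to $z$, and a right move adds
$3\delta$ to~$y$. All weights in $J_{j-1}$ are less than $2\delta$, so $z,y>-2\delta$ after
every inner move. This applies to the exit from $J_{j-1}$, because the margins at the root are
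positive. From that exit on, the free items of $J_{j-1}$ belong to level $j-1$ and have weight
at least~$\delta$.

Suppose that $D>0$, and thus $D\ge\delta$. If a margin is negative, there are three cases.
\begin{enumerate}
\item If $-2\delta<z<-\delta$, a left move gives $0<z<\delta$. Then both margins are positive.
\item If $-\delta<z<0$, a left move gives $\delta<z<2\delta$ and $y=D-z>-\delta$. Either both
margins are positive, or a right move leads to case~1.
\item If $-2\delta<y<0$, a right move gives $\delta<y<3\delta$ and $z=D-y>-2\delta$. Either both
margins are positive, or we are in case 1 or~2.
\end{enumerate}
So the next inner move occurs after at most two left moves and two right moves, provided that
the required zeros and ones exist. By~(\ref{eq:exit}), at most $T_j/(24\delta)$ items of
$J_{j-1}$ are free at the exit. Hence at most $T_j/(12\delta)$ zeros of $\Lambda_j$ and as many
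ones of $\Pi_j$ are required. These blocks have $T_j/(2\delta)$ and $T_j/(3\delta)$ items, so a
good tuple has enough of both.~$\Box$

\begin{lem}
\label{l:small}
There is an absolute constant $\rho_0\in(0,1/4]$ such that for $\rho\le\rho_0$ the system
${\cal B}(n,h)$ satisfies $L\ge\rho\,2^n/10$.
\end{lem}
{\bf Proof.} Let $i=r-j+1$. Then $T_j\ge i\sqrt n/(4\rho)$, and each block of level $j$ has at
least $4\lambda i\ge i/(6\rho^2)$ items. For small $\rho_0$ we have $T_j/24-1\ge T_j/48$. By
Lemma~\ref{l:exit}, inequality~(\ref{eq:V}) and Hoeffding's inequality, $\tilde x$ fails to be
good at level $j$ with probability at most
$$
2\exp\Bigl(-\frac{(T_j/48)^2}{12n}\Bigr)+4\exp\Bigl(-\frac{i}{48\rho^2}\Bigr)
\le6\exp(-\kappa i/\rho^2),
$$
where $\kappa>0$ is an absolute constant. For small $\rho_0$ the sum over $i\ge1$ is at most
$\rho/90$. By Lemma~\ref{l:clear2} and induction, the path of $\tilde x$ fixes all variables of
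$J_{r-1}$ with probability at least $1-\rho/90$.

Split every block into pairs. A pair $\{k,l\}$ contributes $w_kx_k-w_k(1-x_l)$ to
$g(\tilde x)-w(N)/2$. Hence $g(\tilde x)-w(N)/2=Y-Y'$, where $Y$ and $Y'$ are independent,
identically distributed and integer-valued, with variance $V(N)/8\le n$. By Chebyshev's
inequality, $|Y-\mathbb EY|\le2\sqrt n$ with probability at least $3/4$. The integers in this
range can be covered by at most $4/\rho+2\le5/\rho$ disjoint sets of $h$ consecutive integers.
By the Cauchy--Schwarz inequality, $Y$ and $Y'$ fall into the same one of these sets with
probability at least $(3/4)^2\rho/5\ge\rho/9$. In that case $|g(\tilde x)-C|<h$, and $h$ is the
least weight of level~$r$. Proposition~\ref{u:leaves} with $U=J_{r-1}$ gives
$L\ge(\rho/9-\rho/90)2^n=\rho\,2^n/10$.~$\Box$

\section{The FBnB complexity bounds}
\label{sec:compl}

We now pass from systems to knapsack problems. By Proposition~\ref{u:real}, the lower bounds
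below hold for every initial incumbent and every order of processing the subproblems.

\begin{teor}
\label{t:main}
For every $n\ge11$ there is a subset sum problem with $n$ variables for which
$$
S_F\ge\frac{2^n}{100}\qquad\mbox{and}\qquad S_M\le n^{O(1)} .
$$
Its weights have $O(n\log\log n/\log n)$ binary digits. The same bounds hold for a knapsack
problem with distinct ratios $p_i/w_i$.
\end{teor}
{\bf Proof.} Let $n_r$ be the number of items in the system of Lemma~\ref{l:hard}, and take the
least $r$ with $n_r\ge n$. Since $n_q\ge4000\ln q!$ for all~$q$, we have $r=O(n/\log n)$. Also
$u_1=O(\log n)$. So $M\le n^{O(1)}$ by Lemma~\ref{l:easy}. All weights are at most
$2B^{2r+1}$, where $B=O(\log n)$.

Apply Proposition~\ref{u:restr} $n_r-n$ times. We obtain a system with $n$ items for which
$L\ge2^n/190$ and $M\le n^{O(1)}$. Its capacity is positive because $L>1$. Both problems of
Proposition~\ref{u:real} have $S_M=2M-1$ and $S_F=2L-1\ge2^n/95-1$. The last expression is at
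least $2^n/100$ for $n\ge11$.~$\Box$

\medskip
Let $S(n)$ be the maximum of $S_F$ over all problems~(\ref{eq:knap}) with $n$ variables and all
runs of the algorithm.

\begin{teor}
\label{t:limit}
There is a constant $\gamma$ with $0.01<\gamma<1.09$ such that $S(n)=(\gamma+o(1))2^n$. The
maximum $S(n)$ is attained by a subset sum problem.
\end{teor}
{\bf Proof.} Let $L_n$ be the maximum of $L$ over the systems with $n$ items.
By~(\ref{eq:SL}) and Proposition~\ref{u:real}, $S(n)=2L_n-1$, and a subset sum problem attains
this value. By Proposition~\ref{u:restr}, $L_n\le2L_{n-1}$. So the sequence $L_n/2^n$ is
non-increasing and has a limit $\gamma/2$. Lemma~\ref{l:hard} gives $\gamma\ge1/95$.

For the upper bound, consider a system with an open root. On one side of the critical item there
are at most $\lfloor(n-1)/2\rfloor$ items. Along the path of $(1,\dots,1)$ the critical index
decreases, and along the path of $(0,\dots,0)$ it increases. So one of these paths has at most
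$\lceil n/2\rceil$ internal nodes. Counting its leaf and the subtrees attached to it, we get
$$
L_n\le1+\sum_{i=\lfloor n/2\rfloor}^{n-1}L_i,\qquad L_0=1 .
$$
For $n=1,\dots,10$ this gives the bounds $2,3,6,10,20,37,74,142,284,558$. Hence
$\gamma\le2\cdot558/2^{10}<1.09$.~$\Box$

\medskip
The polynomial in Theorem~\ref{t:main} has a very large degree. It can be made linear at the
cost of an arbitrarily small loss in the exponent of the lower bound.

\begin{teor}
\label{t:linear}
For every integer $u\ge1$ and every $n$ divisible by $40u$ there is a subset sum problem with
$n$ variables for which $S_F\ge2^{(1-1/(5\sqrt u))n}$ and $S_M\le2^{80u}n$.
\end{teor}
{\bf Proof.} Take ${\cal A}(u,\dots,u)$ with $r=n/(40u)$ levels, and apply
Proposition~\ref{u:real}. The bound on $S_M$ follows from Lemma~\ref{l:easy}.
By~(\ref{eq:exit}), a path leaves at most $e(J_j)/(0.99a_j)$ variables of level $j$ free. By
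Lemma~\ref{l:exit} and~(\ref{eq:est}), this number has mean at most
$(0.01+\sqrt{41u})/0.99\le7\sqrt u$. So the depth $d$ of the leaf reached by a random tuple
satisfies $\mathbb Ed\ge n-7r\sqrt u\ge n-n/(5\sqrt u)$. A leaf of depth $d$ is reached with
probability $2^{-d}$. Therefore $S_F\ge L=\mathbb E\,2^d\ge2^{\mathbb Ed}$.~$\Box$

\medskip
Next we determine how the maximum complexity depends on the weights. The following bound is
computed directly from the input and holds for every choice of branching variables.

\begin{teor}
\label{t:any}
Every tree of a system with $n\ge1$ items has at most $11\beta\,2^n$ nodes, where
$$
\beta=\frac{\max_iw_i}{\sqrt{w_1^2+\dots+w_n^2}} .
$$
\end{teor}
{\bf Proof.} If the path of $\tilde x$ passes through an open node with $m$ free variables, then
$|g(\tilde x)-C|\le m\max_iw_i$. The standard deviation of $g(\tilde x)$ is $\sqrt{V(N)}/2$, so
this interval is $4m\beta$ standard deviations long. The standard normal density is less than
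$0.4$, and the error in the Berry--Esseen inequality is at most~$\beta$. Hence the interval has
probability at most $(1.6m+2)\beta$. Different nodes with $m$ free variables correspond to
disjoint sets of $2^m$ tuples. So the number of internal nodes is at most
$$
\beta\,2^n\sum_{m\ge1}(1.6m+2)2^{-m}=5.2\,\beta\,2^n .
$$
Since $\beta2^n\ge2^n/\sqrt n\ge2$, the number of nodes is at most
$1+10.4\beta2^n\le11\beta2^n$.~$\Box$

\medskip
Let $S(n,K)$ be defined as $S(n)$, but for the problems with $\max_iw_i\le K\min_iw_i$.

\begin{teor}
\label{t:ratio}
There is an absolute constant $c_0>0$ such that for all $n\ge1$ and $K\ge1$
$$
c_0\,2^n\min\Bigl\{1,\frac K{\sqrt n}\Bigr\}\le S(n,K)\le
11\cdot2^n\min\Bigl\{1,\frac K{\sqrt n}\Bigr\}.
$$
The lower bound holds already for subset sum problems with weights at most~$2K$. The upper bound
holds for every choice of branching variables.
\end{teor}
{\bf Proof.} Since $\beta\le\min\{1,K/\sqrt n\}$, the upper bound follows from
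Theorem~\ref{t:any}. For the lower bound we may assume that $n$ is large. By
Proposition~\ref{u:real}, it suffices to find a system with weights at most $K$ and with $L$ of
the required order. By Proposition~\ref{u:restr}, we may assume that $n$ is even.

Put $H=\min\{2K/3,\rho_0\sqrt n\}$. If $H\ge2$, take a power of two $h$ with $H/2<h\le H$. The
weights of ${\cal B}(n,h)$ are at most $3h/2\le K$, and Lemma~\ref{l:small} gives
$L\ge2^nH/(20\sqrt n)$. If $H<2$, then $\min\{K,\sqrt n\}$ is bounded by an absolute constant.
In this case take unit weights and $C=(n+1)/2$. Proposition~\ref{u:leaves} with $U=\emptyset$
gives $L\ge\binom n{n/2}\ge2^n/\sqrt{2n}$.~$\Box$

\medskip
Finally we show that large weights are unavoidable in Theorem~\ref{t:main}.

\begin{teor}
\label{t:compare}
For every problem~(\ref{eq:knap}) with $\max_iw_i\le K\min_iw_i$,
$$
S_F\le2\,(5n^2S_M)^{1+\log_2K}.
$$
\end{teor}
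{\bf Proof.} Consider the system of the problem. For $1\le l\le q=1+\lfloor\log_2K\rfloor$ let
$N_l$ be the set of indices $i$ with $2^{l-1}\le w_i/\min_kw_k<2^l$. Fix $l$ and call the
variables of $N_1,\dots,N_{l-1}$ {\em light}. Fix a node $P$ of the F-tree. Consider the nodes
$P'$ in the subtree rooted at $P$ which are decomposed along a variable of $N_l$ and have the
same fixed light variables as~$P$. We claim that there are at most $n(n+1)M$ of them.

Let $c$ be the critical index of $P'$, and let $\tilde\alpha$ be its greedy solution rounded
down. The pair $(c,\tilde\alpha)$ determines $P'$, since only one node on the path of
$\tilde\alpha$ is decomposed along~$x_c$. The light components of $\tilde\alpha$ are determined
by $P$ and~$c$. Fix the light variables to these values. In the resulting system every weight
exceeds $w_c/2$, and $\tilde\alpha$ is feasible with unused capacity less than~$w_c$. So
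$\tilde\alpha$ becomes a maximal feasible tuple of this system after adding at most one item. A
maximal feasible tuple is the $1$-complement of its leaf in the M-tree. By
Proposition~\ref{u:restr} there are at most $M$ such tuples. Thus for each $c$ there are at most
$(n+1)M$ tuples $\tilde\alpha$, which proves the claim.

Now take a path from the root $P_0$ to a leaf. For $l=1,\dots,q$ consider the last node of the
path, at or after $P_{l-1}$, which is decomposed along a variable of~$N_l$. Let $P_l$ be its
child on the path, or let $P_l=P_{l-1}$ if there is no such node. After $P_l$ the path fixes no
variable of $N_1,\dots,N_l$, so $P_q$ is the leaf. By the claim, for a given $P_{l-1}$ there are
at most $2n(n+1)M+1\le5n^2M$ possibilities for~$P_l$. Hence $L\le(5n^2M)^q$, and the theorem
follows from~(\ref{eq:SL}).~$\Box$

\medskip
In particular, $S_F\ge2^n/100$ and $S_M\le n^{O(1)}$ imply $\log K=\Omega(n/\log n)$. So the
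number of digits in Theorem~\ref{t:main} is optimal up to a factor $O(\log\log n)$.

\section{Comparison of bounds}
\label{sec:cmp}

The following table lists the bounds on the maximum number of steps for knapsack problems with
$n$ variables.

\begin{center}
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Maximum complexity & Source\\
\hline
MBnB & $\Phi(n)=\Theta(2^n/\sqrt n)$ & \cite{Finkel,Grish}\\
\hline
FBnB & at least $(1.5-o(1))\Phi(n)$ & \cite{KP08}\\
\hline
FBnB & $(\gamma+o(1))2^n$ & Theorem~\ref{t:limit}\\
\hline
FBnB, weight ratio at most $K$ & $\Theta(2^n\min\{1,K/\sqrt n\})$ & Theorem~\ref{t:ratio}\\
\hline
\end{tabular}
}
\end{center}

Thus the ratio of the worst cases of the two algorithms is unbounded. It has order
$\min\{K,\sqrt n\}$, which is the largest order possible for any branching rule.

For an arbitrary choice of branching variables, \cite{KP10} gives the bound
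$2\binom{n+1-t'+t}{t}-1$ (see also~\cite{KP15}). Here $t$ is the least $k$ such that the $k$
lightest items do not fit together, and $t'$ is the same number for the heaviest items. This
bound is better than Theorem~\ref{t:any} when $t$ is small, but it can exceed the size of the
complete enumeration tree. For example, let half of the weights be $1$, let the others be $2$,
and let $C=\lfloor3n/4\rfloor$. Then $t=5n/8+O(1)$ and $t'=3n/8+O(1)$, so the bound is
$2^{5n/4-o(n)}$. Theorem~\ref{t:any} gives $O(2^n/\sqrt n)$.

The example of~\cite{Dey} separates fractional branching from unrestricted branching by about
$2^{n/2}$ nodes against $O(n)$. With a single constraint, Theorem~\ref{t:linear} gives
$2^{(1-\varepsilon)n}$ against $O(n)$ for every fixed $\varepsilon>0$, and Theorem~\ref{t:main}
gives $\Omega(2^n)$ against $n^{O(1)}$.

\section{Conclusion}
\label{sec:conc}

We have shown that the Branch-and-Bound method with branching on the fractional variable can
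visit a constant fraction of the complete enumeration tree of a knapsack problem. This happens
for problems with weights of size $O(\sqrt n)$. With larger weights it happens for problems
which the majoritarian algorithm solves in polynomially many steps. The lower bounds concern the
algorithm of Section~\ref{sec:bnb}, which uses no cutting planes, dominance tests or
preprocessing of the coefficients.

Several questions remain. We have not determined the constant~$\gamma$. Our constants are not
optimized, and the bound $2^n/100$ exceeds $1.5\,\Phi(n)$ only for very large~$n$. We do not
know the least possible degree of the polynomial in Theorem~\ref{t:main}. It would also be
interesting to find the order of the maximum FBnB complexity for given values of $t$ and~$t'$.

\end{document}
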